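# The Price of Few Rounds in Topology-aware Parallel Computation

Claude

*Autonomous unpublished manuscript*

## Abstract

Hu, Koutris and Blanas showed that set intersection, cartesian product and sorting have near-optimal constant-round algorithms on every symmetric tree, for every initial placement of the data. They asked whether this extends to non-symmetric and general topologies. We prove that it fails on general directed networks.

For every $\varepsilon>0$ there is a $\delta>0$ such that, for large $p$ and any $r\le p^{\delta}$, some $p$-node network and placement make every $r$-round algorithm for set intersection or cartesian product $p^{1-\varepsilon}$ times more expensive than an algorithm with one more round. For sorting, where the algorithm may choose the order of the nodes, the gap is $p^{1/2-\varepsilon}$ against three more rounds. For all three tasks, a polynomial gap to the optimum remains with $p^{1/3-\varepsilon}$ rounds. These bounds are unconditional and allow randomization and arbitrary encodings. The networks have polynomially large bandwidth ratios.

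For the cartesian product the exponent is tight: on every network, one round comes within a factor $O(p)$ of the optimum, up to an additive term sublinear in the input size. We also show that approximating the optimal cost of the cartesian product within any polylogarithmic factor is NP-hard.

## 1 Introduction

The topology-aware model of Blanas, Koutris and Sidiropoulos [5] describes a cluster as a directed graph with link bandwidths. In one round a message can travel any distance, and the round is charged for its most congested link. The aim is to find algorithms that are optimal for the network and data placement at hand, and that use few rounds, since synchronization is expensive.

Hu, Koutris and Blanas [13] achieved both goals on symmetric trees for cartesian product of equal-size sets, for sorting, and, up to logarithmic factors, for set intersection. Their algorithms use $O(1)$ rounds and compete with algorithms that use any number of rounds. Hu and Koutris [12] extended this to binary joins. The first open problem of [13] is to remove the restriction to symmetric trees.

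We show that on general directed networks the two goals are incompatible. Let $p$ be the number of compute nodes and $N$ the input size. For a given network and placement, let $\mathrm{OPT}_r$ be the best cost achievable in at most $r$ rounds, and let $\mathrm{OPT}=\inf_r\mathrm{OPT}_r$.

**Theorem 1.** *For every $\varepsilon\in(0,1)$ there is a $\delta>0$ such that the following holds for all large $p$. For each task and each $r\ge1$ listed below, there are a network with $p$ nodes and bandwidths in $[p^{-5},p]$, and a placement with $N\le p^9$, on which the stated inequality holds.*

1. *For set intersection and cartesian product, and $r\le p^\delta$: $\ \mathrm{OPT}_r\ge p^{1-\varepsilon}\cdot\mathrm{OPT}_{r+1}$.*
2. *For sorting with a freely chosen node order, and $r\le p^\delta$: $\ \mathrm{OPT}_r\ge p^{1/2-\varepsilon}\cdot\mathrm{OPT}_{r+3}$.*
3. *For all three tasks, and $r\le p^{1/3-\varepsilon}$: $\ \mathrm{OPT}_r\ge p^{\varepsilon/2}\cdot\mathrm{OPT}_{2r+3}$.*

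| Task | Ratio forced on $p^\delta$ rounds | Ratio achieved on every network |
|---|---|---|
| Set intersection | $p^{1-\varepsilon}$ | not determined here |
| Cartesian product | $p^{1-\varepsilon}$ | $O(p)$, in one round |
| Sorting | $p^{1/2-\varepsilon}$ | $O(p)$, in two rounds |

*Table 1: Ratios to $\mathrm{OPT}$. The upper bounds use exhaustive planning and have an additive term $O(\sqrt N\log N)$, whose constant depends on the network.*

***Our contributions.*** All the separations come from one construction (Section 3). Many routes share each bottleneck link, and a node can serve them together by sending an XOR. A node must wait for its inputs before it can combine them, so each combining step takes a round. We arrange the routes so that an algorithm that skips a step must pay for each route separately.

**Set Intersection** (Section 4). We prove a strict round hierarchy with an almost linear gap between consecutive levels.

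**Cartesian Product** (Section 5). The same hierarchy holds for the cartesian product, and it then follows for every natural join of at least two distinct relations. A one-round algorithm with ratio $O(p)$ shows that the exponent for the cartesian product is tight. Its ratio improves to $O(1)$ on trees with arbitrary asymmetric bandwidths, and to a logarithm on symmetric networks. A polynomial gap for this task therefore needs both asymmetry and cycles. One might instead hope to compete only with the best *one-round* algorithm. We show that approximating even its cost within a polylogarithmic factor is NP-hard.

**Sorting** (Section 6). A variant of the construction gives the gap $p^{1/2-\varepsilon}$. The three upper bounds for the cartesian product carry over, with two rounds.

## 2 The Computational Model

We use the model of [5, 13]. Since our lower bounds cover arbitrary encodings, we spell out what a message is.

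***Network Model.*** The network is a directed graph $G=(V,E)$ with bandwidths $w_e>0$. It has $p$ compute nodes, which can all reach one another. Other nodes only forward and copy. For $X\subseteq V$, let $w^-(X)$ be the total bandwidth of the links entering $X$.

***Inputs and Tasks.*** Elements are $b$-bit strings, where $4\log N\le b=O(\log N)$ and logarithms are binary. Each input set is partitioned into *fragments*, such as $R_v$ and $S_v$ at node $v$. The *placement* is the list of fragment sizes.

For set intersection and cartesian product, the union of the nodes' outputs must be $R\cap S$ and $R\times S$ respectively. For sorting, the outputs must partition $R$ into intervals of its sorted order, some of which may be empty. The algorithm chooses which node gets which interval, as it may on a star in [13].

***Computation.*** An algorithm knows the network and the placement, has a finite public random string (the *coins*), and runs for a fixed number of rounds. The *state* of a node consists of the coins, its input, and everything it has received.

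In each round, each compute node creates a set of *packets* as an arbitrary function of its state. A packet is a nonempty bit string that travels along a nontrivial out-tree rooted at its creator. Every compute node on the tree receives the string and the creator's name. The tree is determined by the string, the creator, the round and the coins, so data-dependent addresses are part of the string. As in [13], a packet with several destinations is charged once per link. On every input, the algorithm must be correct with probability at least $2/3$.

***Cost Model.*** Let $|Y_t(e)|$ be $p$ plus the total length of the packets that cross $e$ in round $t$. The cost of a run is
$$\sum_t\max_{e\in E}|Y_t(e)|/w_e .$$
The cost of an algorithm is its expected cost on the worst input with the given placement. The $p$ extra bits prevent an algorithm with very many rounds from signalling for free by staying silent. Their contribution is negligible in Theorem 1.

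### 2.1 Two Basic Lemmas

A set of packets from one round, of total length $L$, has a prefix-free encoding with at most $3L+p$ bits: go through the creators in order, write each packet of length $j$ with $2j+1$ bits, and end each creator's list with one bit. We always use this encoding.

**Lemma 1.** *The states of the compute nodes in $X\subseteq V$ are determined by the coins, the inputs held in $X$, and the packets on the links entering $X$. In a run of cost $C$, the encoding of these packets has at most $3C\,w^-(X)$ bits.*

*Proof.* A packet created outside $X$ and received in $X$ crosses an entering link, so the first claim follows by induction on the rounds. The second follows from $\sum_t|Y_t(e)|\le Cw_e$. ∎

A random set $H$ of elements is *hidden given* a random variable $Z$ if $\Pr[O\subseteq H\mid Z]\le2^{-b|O|/2}$ for every fixed set $O$.

**Lemma 2.** *Let $H$ be hidden given $Z$, let $M$ be a random string from a prefix-free set, and let the set $O$ be a function of $(Z,M)$. Put $g=|O|$ if $O\subseteq H$, and $g=0$ otherwise. Then*
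$$\mathbb E\,2^{bg/2-|M|}\le2\qquad\text{and}\qquad\mathbb E\,g\le2(\mathbb E|M|+1)/b .$$

*Proof.* Summing over the possible values $x$ of $M$,
$$2^{bg/2-|M|}\le1+\sum_x2^{-|x|}\,2^{b|O(Z,x)|/2}\,\mathbf 1[O(Z,x)\subseteq H].$$
Given $Z$, the right side has expectation at most $1+\sum_x2^{-|x|}\le2$, by Kraft's inequality. Jensen's inequality gives the second claim. ∎

In the *uniform input*, each input set is chosen independently and uniformly subject to the placement. Any union of fragments of one set is then hidden given the coins and all other fragments, because $N/(2^b-N)\le2^{-b/2}$.

## 3 A Family of Asymmetric Networks

### 3.1 Construction

Fix integers $r,k\ge1$ and $B\ge2$, and set
$$\ell=r+1,\qquad\Delta=B^k,\qquad\Gamma=\mathbb Z_{\ell B}^{\,k}\times\mathbb Z_{\ell kB^2},\qquad W=|\Gamma|=k\ell^{k+1}B^{k+2}.$$
For $a\in\{0,\dots,B-1\}^k$, let $\hat a=(a,\|a\|^2)\in\Gamma$.

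There is a *position* $(t,z)$ for each layer $t\in\{0,\dots,\ell\}$ and each $z\in\Gamma$. A position in layer $0$ is a single node, called a *source*. A position in layer $\ell$ is a single node, called a *sink*. Every other position is a *station*: an entry node joined to an exit node by a link, called its *gate*.

For all $t<\ell$, $z$ and $a$, a link leads from $(t,z)$ to $(t+1,z+\hat a)$. Such links leave stations at the exit node and arrive at the entry node. These links and the gates are the *core links*, and they have bandwidth $1$.

The *lane* $(z,a)$ is the core path through the positions $(t,z+t\hat a)$, $0\le t\le\ell$. There are $W\Delta$ lanes, and each core link other than a gate lies on exactly one of them. The next lemma is the convexity argument of Behrend [3], as used in the layered graphs of Hesse [11].

**Lemma 3.** *A lane is the only core path between its ends. Two distinct lanes share at most one position.*

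*Proof.* Let a core path with steps $a_1,\dots,a_\ell$ join the ends of the lane $(z,a)$. Then $\sum_i\hat a_i=\ell\hat a$ in $\Gamma$. On both sides each coordinate is a nonnegative integer below its modulus, so equality holds over the integers. Hence
$$\sum_i\|a_i-a\|^2=\sum_i\|a_i\|^2-2\Big\langle\sum_ia_i,a\Big\rangle+\ell\|a\|^2=0 .$$
If lanes $(z,a)$ and $(z',a')$ meet in layers $t<t'$, then $(t'-t)(a-a')\equiv0\pmod{\ell B}$. Each coordinate has absolute value below $\ell B$, so $a=a'$ and then $z=z'$. ∎

We complete the core in two ways.

- In $G_1$, a source and a sink that are not the ends of a common lane are joined by a *side link* of bandwidth $1$, directed to the sink.
- In $G_2$, we first split the sinks so that each lane has its own sink, entered by the last link of that lane. We then add side links by the same rule, with bandwidth $W$.

Core links and side links are *strong*. They form an acyclic graph in which no link enters a source or leaves a sink. By Lemma 3, both networks have the following property.

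$(\ast)$ *If source $s$ has no side link to sink $\sigma$, then there is exactly one strong path from $s$ to $\sigma$, and it is a lane.*

So far $G_1$ has $2\ell W$ nodes and $G_2$ has at most $2\ell W\Delta$. Let $p$ be any integer, larger than a suitable absolute constant, with
$$p\ge2k(\ell B)^{k+2}\ \text{ for }G_1,\qquad p\ge2k(\ell B)^{k+2}B^k\ \text{ for }G_2.\tag{1}$$
Add idle nodes until there are $p$ nodes. Give every ordered pair of distinct nodes that has no strong link a *weak link* of bandwidth $p^{-5}$. All nodes are compute nodes.

### 3.2 What $r$ Rounds Can Deliver

Fix an algorithm with at most $r$ rounds and cost $C$ on either network, and any input distribution. Let $F$ encode all packets on weak links. Then
$$\mathbb E|F|\le3C/p^3.\tag{2}$$

Let $P$ be a lane from $s$ to $\sigma$, with gates $e_1,\dots,e_r$. Let $M_P$ encode, for each round $t$, the packets that cross $e_t$ in round $t$ *and were created by a node of $P$ in a layer before $t$*. Put $T_P=(F,M_P)$.

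**Lemma 4.**

1. *The final state of $\sigma$ is determined by the coins, the inputs of the nodes other than $s$, and $T_P$.*
2. *The average of $\mathbb E|T_P|$ over all lanes is at most $4C/\Delta$.*
3. *Fix the coins and the inputs of all nodes except $s$ and $\sigma$. Then $T_P$ is, up to re-encoding, the transcript of a deterministic protocol between Alice, who has the input of $s$, and Bob, who has the input of $\sigma$. Bob sends only packets recorded in $F$. At the end Bob knows the state of $\sigma$, and Alice knows all other states.*

*Proof.* (1) Let $A$ be the set of nodes with a strong path to $\sigma$, including $\sigma$ itself. Let $K_0=\{s\}$, and for $t\ge1$ let $K_t$ be the set of nodes of $P$ that precede $e_t$. We show by induction that the states of $A\setminus K_t$ after round $t$ can be computed from the given data, using only the first $t$ rounds of $T_P$. This is clear for $t=0$.

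Suppose that $x\in A\setminus K_t$ receives in round $t$ a packet created by $u$. If the packet used a weak link on its way to $x$, it is in $F$. Otherwise $u\in A$. If $u\notin K_{t-1}$, the induction hypothesis lets us compute all packets that $u$ creates in round $t$.

The remaining case is $u\in K_{t-1}$. Follow $P$ from $s$ to $u$, then the packet from $u$ to $x$, then a strong path from $x$ to $\sigma$. By $(\ast)$ the resulting path is $P$. Since $x\notin K_t$, the packet crossed $e_t$. Its creator lies in a layer before $t$, so it is in $M_P$.

Thus we know a set of packets containing all those that $x$ receives. Their routes are determined, so we can tell which ones reach $x$. This completes the induction, and $\sigma$ never belongs to $K_t$.

(2) A packet crossing a given gate of layer $t$ in round $t$ is recorded for at most one lane through that gate. Indeed, the lane must contain both the creator's position and the gate's position, and Lemma 3 applies. Layer $t$ has $W$ gates of bandwidth $1$, so the packets recorded in round $t$, over all lanes, have total length at most $W$ times the cost of that round.

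Summing over rounds and averaging over the $W\Delta$ lanes gives an expected packet length of at most $C/\Delta$ per lane. The $p$ encoding bits per round add at most $C/p^5$, because every weak link is charged for them. With (2) and $\Delta\le p$, the average of $\mathbb E|T_P|$ is at most $3C/\Delta+C/p^5+3C/p^3\le4C/\Delta$.

(3) In each round Bob announces the packets created by $\sigma$. They are in $F$, since all links leaving $\sigma$ are weak. Alice can then simulate that round for all other nodes, and she announces the rest of that round's part of $T_P$. Bob updates the states of $A\setminus K_t$ as in part (1). ∎

### 3.3 Delivery with One More Round

Suppose that the source of each lane $P$ holds a string $x_P$ of $\lambda\ge p^7$ bits. Consider the following algorithm.

> **XorDelivery**
>
> **Round 1:** For each lane $P$, its source sends $x_P$ over the first link of $P$.
>
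> **Round $t+1$, for $1\le t\le r$:** The entry node of each station in layer $t$ computes the XOR of the strings it received in round $t$. It sends the result as one packet through its gate and over all core links leaving the station.

**Lemma 5.** *After XorDelivery, a sink $\sigma$ can compute $x_P$ for every lane $P$ that ends at $\sigma$, provided that it knows $x_Q$ for every lane $Q$ whose source has a side link to $\sigma$. The algorithm takes $r+1$ rounds and has cost $O(r\lambda)$. A pipelined version takes $2r+1$ rounds and has cost $O(\lambda)$.*

*Proof.* By induction on the layers, the string on the last link of $P$ is $\bigoplus_Qc_Qx_Q$. Here $c_Q$ is the parity of the number of core paths that begin with the first link of $Q$ and end with the last link of $P$.

Suppose the source of $Q$ has no side link to $\sigma$. By $(\ast)$, any such path is a lane. Its first link shows that it is $Q$, and its last link shows that it is $P$. Among these lanes, therefore, $c_Q=1$ exactly when $Q=P$. The sink cancels all the other terms.

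In each round a core link carries at most one packet, of $\lambda+O(\log p)$ bits including its address. To pipeline, cut every string into $\ell$ pieces and start the $i$-th piece in round $i$. This takes $2\ell-1$ rounds of cost $O(\lambda/\ell)$ each. The fixed charge on the weak links is $p^6\le\lambda/\ell$ per round. ∎

**Remark.** The separation does not depend on copying inside the network. If exit nodes forward in a round of their own, every packet uses a single link and the number of rounds at most doubles.

## 4 Set Intersection

Fix $m\ge p^7$. In the *standard placement* on $G_1$, each source holds $m$ elements of $R$ and each sink holds $m$ elements of $S$. Thus $|R|=|S|=Wm$. The constants in Theorems 2, 3 and 6 are absolute.

**Theorem 2.** *For set intersection on $G_1$ with the standard placement,*
$$\mathrm{OPT}_r=\Omega(\Delta m),\qquad\mathrm{OPT}_{r+1}=O(rmb),\qquad\mathrm{OPT}_{2r+1}=O(mb).$$

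### 4.1 Lower Bound

Lemma 4(2) averages over lanes, so we need one input distribution under which every lane is expensive. We use the uniform input, with an information argument in the style of [2].

Take an algorithm with at most $r$ rounds and cost $C$. We may assume $C\le\Delta m$, so $\mathbb E|F|\le3m/p^2$ by (2). Fix a lane $P$ from $s$ to $\sigma$. Let $Z$ consist of the coins and all fragments other than $R_s$ and $S_\sigma$. Let $\Theta$ consist of $Z$, $T_P$ and two bits: whether $\sigma$ outputs anything, and whether any other node does. A value $\theta$ of $\Theta$ is *silent* if both answers are no.

By Lemma 4(3), for fixed coins the event $\Theta=\theta$ is the conjunction of a condition on the fragments of $R$ and a condition on those of $S$. So $R_s$ and $S_\sigma$ are independent given $\Theta$. For a domain element $z$, define
$$\alpha_\theta(z)=\frac{2^b}{m}\Pr[z\in R_s\mid\theta],\qquad\beta_\theta(z)=\frac{2^b}{m}\Pr[z\in S_\sigma\mid\theta].$$

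Let $\Pr^*$ be the distribution obtained by choosing $z$ uniformly and conditioning the input on $z\in R_s\cap S_\sigma$. Bayes' rule gives
$$\Pr\nolimits^*[\theta]=\Pr[\theta]\cdot\mathbb E_z[\alpha_\theta(z)\beta_\theta(z)].$$
The uniform sets are disjoint except with probability $N^2/2^b$, so $\Pr[\text{silent}]\ge0.66$. Under $\Pr^*$ they always intersect, so $\Pr^*[\text{silent}]\le1/3$. Writing $x^+=\max\{x,0\}$, we obtain
$$0.32\le\mathbb E_{\theta,z}\big(1-\alpha_\theta(z)\beta_\theta(z)\big)^+\le\mathbb E_{\theta,z}\big(1-\alpha_\theta(z)\big)^++\mathbb E_{\theta,z}\big(1-\beta_\theta(z)\big)^+.\tag{3}$$

List $R_s$ in random order as $\xi_1,\dots,\xi_m$. The first term on the right of (3) is the expected total variation distance between the law of $\xi_1$ given $\Theta$ and the uniform law. By the inequalities of Pinsker and Jensen, it is at most $\sqrt{b-\mathbb H(\xi_1\mid\Theta)}$, where $\mathbb H$ denotes entropy. Also,
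$$m\,\mathbb H(\xi_1\mid\Theta)\ge\mathbb H(\xi_1,\dots,\xi_m\mid Z)-\mathbb E|T_P|-2\ge m\log(2^b-N)-\mathbb E|T_P|-2 .$$
Since $m\log(2^b-N)\ge mb-1$, the first term is at most $\sqrt{(\mathbb E|T_P|+3)/m}$.

For the second term, Lemma 4(3) shows that $\Theta$ is a function of $Z$, $R_s$, $F$ and the bit of $\sigma$. The same calculation for $S_\sigma$, conditioning on $(Z,R_s)$, bounds this term by $\sqrt{(\mathbb E|F|+2)/m}\le0.01$.

Hence $\mathbb E|T_P|\ge m/20$ for every lane, and Lemma 4(2) gives $C\ge\Delta m/80$.

### 4.2 Algorithm

Run XorDelivery with $x_P=R_s$ for every lane $P$ that starts at $s$. In the first round, also send $R_s$ over all side links leaving $s$, which adds $O(mb)$ to the cost. By Lemma 5 every sink $\sigma$ learns all of $R$, and it outputs $R\cap S_\sigma$. This completes the proof of Theorem 2. ∎

## 5 Cartesian Product

### 5.1 Lower Bound

**Theorem 3.** *For the cartesian product on $G_1$ with the standard placement,*
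$$\mathrm{OPT}_r=\Omega(\Delta mb),\qquad\mathrm{OPT}_{r+1}=O(rmb),\qquad\mathrm{OPT}_{2r+1}=O(mb).$$

*Proof.* The upper bounds follow from Section 4.2, with each sink outputting $R\times S_\sigma$.

For the lower bound, run an algorithm with at most $r$ rounds and cost $C\le\Delta mb$ on the uniform input. Then $\mathbb E|F|\le3mb/p^2$. Fix a lane $P$ from $s$ to $\sigma$.

Let $O$ be the set of $S$-components of the pairs output by nodes other than $\sigma$, with the elements of the other sinks' fragments removed. In a correct run $O\subseteq S_\sigma$. By Lemma 1, $O$ is determined by the coins, the fragments other than $S_\sigma$, and $F$. Lemma 2 gives
$$\Pr[O=S_\sigma]\le2(\mathbb E|F|+1)/(mb)\le1/6 .$$

So with probability at least $1/2$, the run is correct and some $y\in S_\sigma$ is missing from $O$. In that case $\sigma$ outputs all of $R\times\{y\}$. Apply Lemma 2 and Lemma 4(1) to the $R$-components output by $\sigma$ that are not held by other sources. This gives $m/2\le2(\mathbb E|T_P|+1)/b$. Lemma 4(2) now yields $C=\Omega(\Delta mb)$. ∎

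**Corollary 1.** *The bounds of Theorem 2 hold on $G_1$, for a suitable placement, for every fixed natural join of at least two distinct relations with nonempty schemas. The constants depend on the query.*

*Proof.* Suppose some attribute occurs in two or more relations. On that attribute, let one of these relations carry $S$ at the sinks, and let the others carry copies of $R$ at the sources. If no attribute is shared, let two relations carry $R$ and $S$, on one attribute each. In both cases fix all other attributes to a constant, and give each remaining relation one constant tuple at a source.

The join then encodes $R\cap S$ or $R\times S$, which gives the lower bound. On every input with this placement, only one relation is stored at the sinks. Section 4.2 delivers all the other relations to every sink, which gives the upper bounds. ∎

### 5.2 Algorithm on General Networks

For an arbitrary network $G$, let $\gamma=1$ if the underlying undirected graph is a tree. Otherwise let $\gamma=\min\{p,\log|V|\}$ if $G$ is symmetric, and $\gamma=p$ if it is not. The notation $O_G$ hides factors that depend only on the network.

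**Theorem 4.** *For every network and placement, the cartesian product has a deterministic one-round algorithm of cost $O(\gamma)\cdot\mathrm{OPT}+O_G(1)$.*

Theorem 3 holds for arbitrarily large $m$ on a fixed network, where the additive term becomes negligible. So the factor $p$ cannot be replaced by $p^{1-\varepsilon}$.

The proof copies the division of work from one run of a near-optimal algorithm. View the placement as $N$ *slots*, each belonging to a node, and number them arbitrarily. Take $N$ consecutive blocks of $\lfloor2^b/N\rfloor$ domain values. A *block input* fills slot $i$ with a value from block $i$.

**Lemma 6.** *For cartesian product or sorting, there are a block input and a correct output on it with the following property. Let $D_x$ be the set of slots whose elements appear in the output of node $x$. Then arbitrary contents of the slots $D_x$ can be delivered to $x$, for all $x$ together, in one round of cost $O(\gamma)\cdot\mathrm{OPT}+O_G(1)$.*

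*Proof.* Run an algorithm of cost $C\le2\,\mathrm{OPT}$ on a uniformly random block input. The contents of any set of slots are hidden given the coins and the other slots.

For $X\subseteq V$, apply Lemma 2 to the elements that appear in outputs in $X$ but are not held in $X$, using the encoding $M_X$ of Lemma 1. Call the resulting count $g(X)$. By Markov's inequality,
$$\Pr\big[b\,g(X)/2-|M_X|\ge|V|+5\big]\le2^{-|V|-4}.$$
The run is incorrect with probability at most $1/3$, and costs more than $2C$ with probability at most $1/2$. A union bound therefore leaves a correct run with $b\,g(X)\le12C\,w^-(X)+2|V|+10$ for every $X$.

In this run, $g(X)$ is the number of slots outside $X$ that belong to $D_x$ for some $x\in X$. If $g(X)>0$, some link enters $X$. Hence, for some $C'=12C+O_G(1)$,
$$b\,g(X)\le C'\,w^-(X)\qquad\text{for all }X\subseteq V.\tag{4}$$

Group the slots by their holder and their set of receivers. Each scheme below then uses $O_G(1)$ packets, so addresses and rounding cost $O_G(1)$.

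*General networks.* Fix $x$. Inequality (4), for the sets containing $x$, is the cut condition for sending the bits of $D_x$ to $x$ under capacities $C'w_e$. The max-flow min-cut theorem gives such a flow. Superimposing the $p$ flows costs $pC'$.

*Trees.* Send each slot along the union of the paths to its receivers. A link is the only one entering its far side $X$, and it carries $g(X)$ slots. The cost is at most $C'$.

*Symmetric networks.* We use Räcke's theorem [18]. It gives a convex combination of trees with leaf set $V$, whose inner nodes are mapped to vertices of $G$ and whose edges are mapped to corresponding paths. If each tree edge loads its path with the bandwidth of the cut that it induces, then the combined load on each edge $e$ is $O(\log|V|)\,w_e$. Split each group's bits among the trees according to the combination, and send each part along its tree. A tree edge with cut $X$ is needed by at most $g(X)+g(V\setminus X)$ slots. By (4), the cost is $O(C'\log|V|)$. ∎

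*Proof of Theorem 4.* The output in Lemma 6 is correct, so every pair of an $R$-slot and an $S$-slot lies in some $D_x$. Delivering these slots therefore solves every input with the given placement. The sets $D_x$ can be found by exhaustive search. ∎

### 5.3 Hardness of Planning

**Theorem 5.** *For every constant $c$, the following is NP-hard. Given a directed network, a placement for the cartesian product with $N=\mathrm{poly}(p)$, and a number $C_0$, distinguish $\mathrm{OPT}_1\le C_0$ from $\mathrm{OPT}\ge C_0\log^cp$.*

*Proof.* A Label Cover instance is a bipartite graph with weighted edges, an alphabet $\mathbb Z_q$, and a constraint $\pi_{uv}\subseteq\mathbb Z_q^2$ on each edge. Its value is the largest weighted fraction of constraints satisfied by a labeling of the vertices. For every constant $c'$, it is NP-hard to distinguish value $1$ from value at most $\log^{-c'}n$ on instances of size $n$ with $q\le n$ [8, Corollary 1.4].

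We may assume that there are no parallel edges. To remove them, take a prime field $\mathbb F$ with $n^3\le|\mathbb F|\le2n^3$, and divide its elements among the constraints on $uv$ in proportion to their weights. Replace each vertex by copies indexed by $\mathbb F^4$. Give copies $x,y$ of $u,v$ the constraint that owns $\langle x,y\rangle$, and an equal share of the total weight on $uv$. By Lindsey's lemma, for any two sets of copies, the probability that a random pair lies in their product and has a given inner product is within $|\mathbb F|^{-2}$ of its uniform share. Summing over inner products and label pairs shows that the value grows by $O(1/n)$. Value $1$ is preserved.

*The network.* Let $J=\mathbb Z_q^2$. Put $\phi_u(a)=(a,0)$ for a left vertex $u$, and $\phi_v(a)=(0,a)$ for a right vertex $v$. All strong links have bandwidth $1$.

- For each vertex $u$ and $j\in J$ there are a *holder* $(u,j)$ and a station $[u,j]$. The holder has a link to $[u,j+\phi_u(a)]$ for every $a$.
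- For each edge $uv$, each $j\in J$ and each $(a,a')\in\pi_{uv}$, a *checker* has links from $[u,j+\phi_u(a)]$ and $[v,j+\phi_v(a')]$.
- For each left holder $(u,j)$ and right holder $(v,j')$, a *helper* has links from both, unless $uv$ is an edge and $j=j'$.

All $p=\mathrm{poly}(n)$ nodes are compute nodes. The remaining ordered pairs get weak links of bandwidth $p^{-5}$, so (2) holds. Each left holder has $m=p^7$ elements of $R$, and each right holder has $m$ elements of $S$. Let $C_0=2mb$.

*Completeness.* Given a satisfying labeling $(a_u)$, holder $(u,j)$ sends its fragment to its helpers, and through $[u,j+\phi_u(a_u)]$ to all checkers fed by that station. Each strong link carries at most one fragment, and every pair of opposite fragments meets at a helper or a checker. So $\mathrm{OPT}_1\le C_0$.

*Soundness.* Take an algorithm with any number of rounds and cost at most $Kmb$, where $1\le K\le p$. Run it on the uniform input and condition on correctness. This multiplies the bounds of Lemma 2 by at most $3/2$.

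Let $O_{u,i}$ be the set of components on $u$'s side of the pairs output by the checkers fed by $[u,i]$. Consider the set consisting of these checkers, the exit node of $[u,i]$, and all holders and stations of the other side. The gate of $[u,i]$ is the only strong link entering it. Lemmas 1 and 2 give $\mathbb E|O_{u,i}|\le11Km$.

Call an element *leaked* if it appears in the output of a node to which its holder has no strong path. Only weak links enter the set of nodes that have a strong path to a given node. By Lemmas 1 and 2 and (2), the expected total number of leaked elements is $O(m/p)$.

Choose one $j\in J$ uniformly. For each vertex $u$, choose a uniform element $x_u$ of holder $(u,j)$, and let
$$\Lambda_u=\{a:x_u\in O_{u,\,j+\phi_u(a)}\}.$$
Distinct labels give distinct stations, so $\mathbb E|\Lambda_u|\le\sum_i\mathbb E|O_{u,i}|/(m|J|)\le11K$.

Fix an edge $uv$. With probability at least $1/2-O(1/p)\ge1/3$, both lists have size at most $44K$ and neither $x_u$ nor $x_v$ is leaked. A node that outputs $(x_u,x_v)$ then has strong paths from both holders. It must be a checker for $uv$, say with parameters $j'$ and $(a,a')$. The path from $(u,j)$ forces the second coordinates of $j$ and $j'$ to agree, and the path from $(v,j)$ forces the first coordinates to agree. Hence $j'=j$, $a\in\Lambda_u$ and $a'\in\Lambda_v$.

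Label each vertex by a random member of its list, or arbitrarily if the list is empty. Every edge is satisfied with probability $\Omega(K^{-2})$. If the value is $O(\log^{-c'}n)$, it follows that $K=\Omega(\log^{c'/2}n)$. Taking $c'=2c+2$ proves the theorem. ∎

## 6 Sorting

We use $G_2$, which has $\Pi=W\Delta$ sinks. Fix $h\ge p^7$ and give each source $\Pi h$ elements, so that $N=W\Pi h$. For a lane $P$, let $s_P$ be its source and $\sigma_P$ its sink.

**Theorem 6.** *For sorting on $G_2$ with this placement,*
$$\mathrm{OPT}_r=\Omega(\Delta hb),\qquad\mathrm{OPT}_{r+3}=O(rhb),\qquad\mathrm{OPT}_{2r+3}=O(hb).$$

### 6.1 Lower Bound

Suppose an algorithm with at most $r$ rounds has cost $C\le\Delta hb/1000$. Run it on the uniform input. By (2), $\mathbb E|F|\le hb/p^2$.

Call the input *mixed* if every interval of $x$ consecutive ranks contains at least $x/(2W)-h/100$ elements of each source. This is automatic for $x\le Wh/50$. For larger $x$, the Chernoff bound for sampling without replacement gives failure probability at most $e^{-h/400}$ per interval and source. Since $N\le p^2h$, the input is mixed with probability at least $0.99$.

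Let $\mathcal G$ be the event that the input is mixed and the run is correct, so $\Pr[\mathcal G]\ge0.65$. All counts below are taken to be zero outside $\mathcal G$. We first show that the sinks produce much of the output.

*Sources.* Only weak links enter a source. By Lemmas 1 and 2, it outputs in expectation at most $h/100$ elements of other sources. By mixing, its expected output has size at most $Wh/25$. The total over all sources is at most $W^2h/25\le N/50$.

*Stations and idle nodes.* The strong links entering this set of nodes are the $\Pi$ first links of the lanes. By Lemmas 1 and 2, its expected output has size at most $2(3\Pi C+\mathbb E|F|+1)/b\le N/100$.

The sinks therefore output at least $0.6N$ elements in expectation. Let $n_P$ be the number of elements of $s_P$ that $\sigma_P$ outputs. By mixing,
$$\sum_P\mathbb E\,n_P\ge\frac{0.6N}{2W}-\frac{\Pi h}{100}\ge\frac{\Pi h}{4}.$$
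Lemma 2 and Lemma 4(1) give $\mathbb E\,n_P\le2(\mathbb E|T_P|+1)/b$. Averaging with Lemma 4(2) yields $h/4\le2(4C/\Delta+1)/b$, which contradicts the assumed bound on $C$.

### 6.2 A Sampling-based Algorithm

The algorithm must handle every input, including those that are not mixed. It assigns to each sink an interval that contains few elements of the one source from which that sink has no side link.

**Round 1:** Each source sends its elements of local ranks $h,2h,\dots,\Pi h$ directly to a coordinator. An interval of the domain that contains $c$ samples of a source contains fewer than $(c+1)h$ of its elements.

**Round 2:** The coordinator cuts the domain into $\lceil\Pi/2\rceil$ intervals with at most $2W$ samples each. Each interval has fewer than $3Wh$ elements. It gives each interval in turn to an unused sink $\sigma_P$ such that the interval has at most four samples of $s_P$. Such a sink exists: at most $2W/5$ sources have five or more samples in the interval, which excludes at most $2\Pi/5$ sinks, and fewer than $\Pi/2$ sinks are already used. The coordinator sends the assignment directly to all nodes.

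**Remaining rounds:** Let $x_P$ list the fewer than $5h$ elements of $s_P$ in the interval of $\sigma_P$, padded to a common length $\lambda=\Theta(hb)$. For an unused sink the list is empty. Run XorDelivery. In its first round, each side link from $s$ to $\sigma$ also carries the elements of $s$ in the interval of $\sigma$, and the $\Delta$ strings $x_Q$ held by $s$.

By Lemma 5, every sink learns its whole interval. The first two rounds put $O(pb)$ bits on each link, and so cost $O(p^6b)=O(hb)$. A side link has bandwidth $W$ and carries $O(Whb)$ bits. Together with Lemma 5, this completes the proof of Theorem 6. ∎

### 6.3 Algorithm on General Networks

**Theorem 7.** *For every network and placement, sorting with a freely chosen node order has a deterministic two-round algorithm of cost $O(\gamma)\cdot\mathrm{OPT}+O_G(\sqrt N\log N)$.*

*Proof.* Let $d=\lceil\sqrt N\rceil$. In the first round, each node sends its elements of local ranks $d,2d,\dots$ to all nodes. All nodes compute the lexicographically first input $I'$ that is consistent with these samples and the placement.

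They number the slots in the sorted order of $I'$ and find the same plan from Lemma 6. Its sets $D_x$ partition the slots into intervals, and $I'$ extends these to a partition of the domain into intervals. For each holder and interval, the true input and $I'$ have the same number of samples, so their element counts differ by less than $2d$.

In the second round, the plan delivers all but at most $2d$ elements for each pair of nodes. The rest are sent along arbitrary paths. The samples and the excess cost $O_G(\sqrt N\,b)$. ∎

## 7 Putting Everything Together

*Proof of Theorem 1.* Take $m=h=p^7$, so that $N\le p^9$ and $b=O(\log p)$. Let $k=\lceil4/\varepsilon\rceil$ and $\delta=\varepsilon/(4k+4)$.

For part 1, take $B=\lfloor(p/2k)^{1/(k+2)}/\ell\rfloor$. This satisfies (1) for $G_1$, and $B\ge2$ for large $p$. Then
$$\Delta/r=\Omega_\varepsilon\big(p^{k/(k+2)-\delta(k+1)}\big)=\Omega_\varepsilon\big(p^{1-3\varepsilon/4}\big).$$
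Theorems 2 and 3 give the ratio $\Omega(\Delta/(rb))$, which exceeds $p^{1-\varepsilon}$ for large $p$.

For part 2, take $B=\lfloor(p/2k)^{1/(2k+2)}/\ell\rfloor$, which satisfies (1) for $G_2$. Theorem 6 gives the ratio $\Omega(\Delta/r)=\Omega_\varepsilon(p^{1/2-3\varepsilon/8})$.

For part 3, take instead $k=1$ and $B=\lfloor(p/(2\ell^3))^{1/4}\rfloor=\Omega(p^{3\varepsilon/4})$. This satisfies (1) for both networks. The pipelined algorithms give the ratio $\Omega(B/b)$, which exceeds $p^{\varepsilon/2}$ for large $p$. ∎

## 8 Related Work

**Topology-aware computation.** The closest results are the algorithms for symmetric trees in [12, 13]. Frisk and Koutris [9] study one-round joins on stars with unequal download costs. Ma and Li [16] prove hardness results for optimization problems in a related model on complete weighted graphs. The round bounds of Chattopadhyay et al. [6] concern undirected networks in which a round moves a small message over one link. Here neither distance nor message size limits a round. In the MPC model, strong unconditional round lower bounds would imply new circuit lower bounds [19]. Our proofs depend on the structure of the network and do not apply to that model.

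**Network coding.** Ahlswede et al. [1] showed that coding can outperform routing. Linear gaps in directed networks, obtained from one XOR bottleneck together with side links, are well known [15]. That gadget is essentially the case $r=1$ of our separation, and we take the cancellation idea from it. It has only one coding step, so it says nothing against algorithms with two or more rounds. Langberg, Sprintson and Bruck [14] bound the *number* of nodes that must code. We are not aware of an earlier polynomial throughput gap for codes limited to a growing number of *successive* coding steps.

**Techniques.** Our core is a variant of the unique-path graphs that Hesse [11] used for lower bounds on shortcuts. Bernstein et al. [4] show that added Steiner vertices defeat those lower bounds. This does not affect ours, because every relay here must lie in the network and pay for the links it uses. Cuts that advance with time appear in [7, 17] and were formalized in [10]. Lemma 4 uses a separate such cut for each lane, and shows that different lanes are charged for disjoint traffic on the gates. The list-decoding step in Theorem 5 is standard for Label Cover.

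## 9 Conclusion

On symmetric trees, few rounds and near-optimal cost can be had together. On general directed networks they cannot, for any of the three tasks of [13]. For the cartesian product on large inputs, the best ratio that any fixed number of rounds can guarantee is $p^{1-o(1)}$.

We have not determined the exact exponent for the other two tasks. For sorting it lies between $1/2$ and $1$, and for set intersection we prove only that it is at least $1$. It is also open whether some polynomial number of rounds always suffices for a polylogarithmic ratio. Finally, our hard networks are designed adversarially, and it would be useful to know which natural classes of asymmetric networks admit efficiently computable plans with few rounds.

## References

[1] R. Ahlswede, N. Cai, S.-Y. R. Li, and R. W. Yeung. Network information flow. *IEEE Trans. Inf. Theory*, 2000.

[2] Z. Bar-Yossef, T. S. Jayram, R. Kumar, and D. Sivakumar. An information statistics approach to data stream and communication complexity. *JCSS*, 2004.

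[3] F. A. Behrend. On sets of integers which contain no three terms in arithmetical progression. *PNAS*, 1946.

[4] A. Bernstein et al. Reviving Thorup's shortcut conjecture. arXiv:2510.24954, 2025.

[5] S. Blanas, P. Koutris, and A. Sidiropoulos. Topology-aware parallel data processing: Models, algorithms and systems at scale. *CIDR*, 2020.

[6] A. Chattopadhyay, M. Langberg, S. Li, and A. Rudra. Tight network topology dependent bounds on rounds of communication. *SODA*, 2017.

[7] A. Das Sarma et al. Distributed verification and hardness of distributed approximation. *SIAM J. Comput.*, 2012.

[8] I. Dinur and D. Steurer. Analytical approach to parallel repetition. *STOC*, 2014. arXiv:1305.1979.

[9] S. Frisk and P. Koutris. Parallel query processing with heterogeneous machines. *ICDT*, 2025.

[10] B. Haeupler, D. Wajc, and G. Zuzic. Network coding gaps for completion times of multiple unicasts. *FOCS*, 2020.

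[11] W. Hesse. Directed graphs requiring large numbers of shortcuts. *SODA*, 2003.

[12] X. Hu and P. Koutris. Topology-aware parallel joins. *Proc. ACM Manag. Data* 2(2), 2024.

[13] X. Hu, P. Koutris, and S. Blanas. Algorithms for a topology-aware massively parallel computation model. *PODS*, 2021. arXiv:2009.11463.

[14] M. Langberg, A. Sprintson, and J. Bruck. The encoding complexity of network coding. *IEEE Trans. Inf. Theory*, 2006.

[15] Z. Li and B. Li. Network coding: The case of multiple unicast sessions. *Allerton*, 2004.

[16] H. Ma and J. Li. The hardness of optimization problems on the weighted massively parallel computation model. arXiv:2302.12953, 2023.

[17] D. Peleg and V. Rubinovich. A near-tight lower bound on the time complexity of distributed minimum-weight spanning tree construction. *SIAM J. Comput.*, 2000.

[18] H. Räcke. Optimal hierarchical decompositions for congestion minimization in networks. *STOC*, 2008.

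[19] T. Roughgarden, S. Vassilvitskii, and J. R. Wang. Shuffles and circuits (on lower bounds for modern parallel computation). *J. ACM*, 2018.
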